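\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\begin{document}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{cor}{Corollary}

\centerline{\bf THE YANEV--CHAKRABORTY IDENTITY WITH AN ARBITRARY}
\centerline{\bf COEFFICIENT, AND THE LAWS IT CHARACTERIZES}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

In this paper we find out what becomes of a characterization of exponentiality when its numerical coefficient is changed. The setting is the following. Fix $n\ge2$ and $c>0$, and put $m=n-1$. Let $X_1,\dots,X_n$ be non-negative i.i.d. rv's with right-continuous df $F$, and let $M_k=\max(X_1,\dots,X_k)$. We call $F$ a \emph{solution} if $F(0)<1$ and
\begin{equation}\label{main}
M_n\stackrel{d}{=}M_{m}+cX_n .
\end{equation}
No regularity of $F$ is assumed. Together with $F$, all df's $F(\lambda x)$, $\lambda>0$, are solutions, and we say that they form one \emph{type}.

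For $c=1/n$ the exponential law is a solution. The converse was conjectured by Arnold and Villase\~nor \cite{AV}. For analytic densities it was proved by Yanev and Chakraborty, in \cite{YC} for $n=3$ and in \cite{CY} for all $n$. Extensions to other order statistics are given in \cite{MO}, \cite{ADMO}. These papers keep the coefficients dictated by the exponential law and compare Maclaurin series. Shifts having a prescribed law are studied in \cite{WA}, \cite{ANY}. Volkova \cite{Vol} based an integral and a Kolmogorov-type test on the case $n=3$, $c=1/3$.

Her statistics make sense with any $c$ in place of $1/3$. Which hypothesis do they test then? We have found no treatment of (\ref{main}) with $c\ne1/n$. The answer depends on the arithmetic nature of $c$:

\emph{For $c\ge1$ there are no solutions. For $0<c<1$ write $c=\frac1n\left(\frac{n-1}{n}\right)^r$. If $r$ is rational and $r>n-1$, the solutions form an infinite-dimensional family. In all other cases they form exactly one type.}

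Thus for $n=3$ each of the coefficients $1/3$, $2/9$, $4/27$, $1/10$ characterizes a scale family, while $8/81$ and $16/243$ do not. The value $r=n-1$ corresponds to
$$c_*=m^m/n^n .$$
We also show that at $c_*$ the behaviour of solutions near zero changes from that of a power to that of a Fr\'echet law, and we find the intermediate behaviour at $c_*$ itself.

Log-periodic solutions in a lattice case are familiar from fixed-point equations for weighted sums \cite{DL} and for weighted minima and maxima \cite{AR}, and we borrow from that theory the use of an associated random walk. In our problem the walk describes the equation only approximately. The oscillations survive for $c<c_*$, but they disappear at $c_*$, although this is a lattice case too. We also use the ideas of the sliding method \cite{BN}, of the Shapley--Folkman lemma \cite{St}, and of the Ishii--Lions doubling of variables \cite{IL}; the versions we need are proved below.

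We begin with comparison principles, then treat the cases $c>c_*$, $c<c_*$ and $c=c_*$, and finally return to the Kolmogorov-type statistic. The letter $C$ denotes positive constants which may change from line to line.

\section{Comparison of two solutions}

Regard non-negative, non-decreasing, right-continuous functions $f,g$ as df's of measures on $[0,\infty)$, and put
$$
\langle f,g\rangle=\int_{[0,1/c]}f(1-cz)\,dg(z)=\int_{[0,1]}g\Big(\frac{1-y}{c}\Big)df(y).
$$
This expression is monotone in each argument. Define the df $TF$ by
$$TF(x)^n=P(M_m+cX_n\le x)=\langle F(x\,\cdot)^m,F(x\,\cdot)\rangle .$$
Then (\ref{main}) means $TF=F$. The map $T$ is monotone, and it is weakly continuous in $(F,c)$.

\begin{lem}\label{basic}
If $F$ is a solution, then $c<1$, $F(x)>0$ for $x>0$, and $EX_1<\infty$.
\end{lem}

\begin{proof}
If $c\ge1$, then $M_n\le M_m+cX_n$, with strict inequality when all $X_i>0$. This contradicts (\ref{main}). The left endpoint $l$ of the support satisfies $l=(1+c)l$, so $l=0$.

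Let $X=X_n$, and let $N$ and $N'$ be the larger and the smaller of $M_m$ and $cX$. Since $M_n\ge N$ and $M_n\stackrel{d}{=}N+N'$, we have
$$
(1-c)E[XF(cX)^m;X\le x]\le E\min(M_n,x)-E\min(N,x)\le E[N';N\le x].
$$
Suppose that $\mu(x)=E[X;X\le x]\to\infty$ as $x\to\infty$. The left side is then equivalent to $(1-c)\mu(x)$. For any finite rv $Y\ge0$ one has $E\min(Y,y)=o(y)$ as $y\to\infty$. Conditioning on whichever of $M_m$, $cX$ is larger, we see that the right side is $o(\mu(x/c))$. So $\mu(x/c)/\mu(x)\to\infty$, which contradicts $\mu(x)\le x$.
\end{proof}

From now on $c<1$. Let $Q_F(w)=\inf\{x:F(x)\ge w\}$ and
$$J_F(w)=w^{-n}\int_0^wQ_F(v)\,d(v^n),\qquad 0<w\le1 .$$
For a solution this function is finite, continuous and non-decreasing, and
\begin{equation}\label{JQ}
\tfrac12Q_F(w/2)\le J_F(w)\le Q_F(w).
\end{equation}

Let $F,G$ be solutions and $\lambda\ge0$. Put $D=Q_F-\lambda Q_G$ and $J=J_F-\lambda J_G$. Since $D(v)=J(v)+vJ'(v)/n$ a.e., for $k=1,m$ we have
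\begin{equation}\label{Ik}
I_k(v):=\int_0^vD(s)\,d(s^k)=\frac kn\,v^kJ(v)+\frac{n-k}{n}\int_0^vJ(s)\,d(s^k).
\end{equation}
Take independent rv's $V,U$ with df's $v^m$ and $v$ on $(0,1)$. The rv $S_F=Q_F(V)+cQ_F(U)$ has df $F^n$, and likewise $S_G$ has df $G^n$. Given $w<1$, put $x=Q_G(w)$. Let $\chi$ equal $1$ on $[0,x)$ and $0$ on $(x,\infty)$, with $\chi(x)\in[0,1]$ chosen so that $E\chi(S_G)=w^n$. For $w=1$ take $x=\infty$ and $\chi\equiv1$.

Among $[0,1]$-valued weights with a given mean, the weighted expectation of a rv is least when the weight is placed on its smallest values. Hence $E[S_F\chi(S_G)]\ge w^nJ_F(w)$, whereas $E[S_G\chi(S_G)]=w^nJ_G(w)$. Subtracting, we obtain
\begin{equation}\label{key}
w^nJ(w)\le\int_0^1D(v)A(v)\,d(v^m)+c\int_0^1D(v)B(v)\,dv,
\end{equation}
where
$$A(v)=E\chi(Q_G(v)+cQ_G(U)),\qquad B(v)=E\chi(Q_G(V)+cQ_G(v)).$$
The functions $A,B$ are non-increasing and not a.e. zero. With $v(y)$ denoting the length of the interval $\{A>y\}$, we have
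\begin{equation}\label{layer}
\int_0^1DA\,d(v^m)=\int_0^{A(0+)}I_m(v(y))\,dy,\qquad v(y)\ge v_0\ \mbox{ for }y<A(v_0).
\end{equation}
The same holds for $B$ with $I_1$ in place of $I_m$. When $G(0)=0$, we write $R=J_F/J_G$.

\begin{lem}\label{maxp}
If $F,G$ are solutions and $G(0)=0$, then $\sup R=\limsup_{w\to0}R(w)$.
\end{lem}

\begin{proof}
Otherwise $\lambda=\sup R$ is attained at some $w\in(0,1]$, and $J\le0$ everywhere, with $J<0$ near zero. By (\ref{Ik}), $I_k<0$ on $(0,1]$. By (\ref{layer}), the right side of (\ref{key}) is negative, while the left side is zero.
\end{proof}

We also need a version in which $R$ is controlled only on one interval. Put
$$u_G(t)=\ln G(e^t),\qquad W(t,L)=[G(e^{t-L}),G(e^t)].$$

\begin{defin}
Let $p$ be positive and non-increasing on some half-line $(-\infty,t_*]$. A solution $G$ is \emph{tame with slope} $p$ if there is a constant $C_0$ such that for every real $\sigma$
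$$\limsup_{t\to-\infty}\,|u_G(t+\sigma)-u_G(t)-\sigma p(t)|/p(t)\le C_0 .$$
\end{defin}

Since $p\ge p(t_*)>0$, a tame solution has $G(0)=0$, and for small $w$ and $e^t$
\begin{equation}\label{tame}
Q_G(2w)\le CQ_G(w),\qquad e^{t-C_0-1}\le Q_G(G(e^t))\le e^t .
\end{equation}

\begin{lem}\label{local}
Let $G$ be tame with slope $p$, and let $F$ be any solution.

{\rm a)} For each $\delta\in(0,1)$ there is $L$ such that $(1-\delta)\sup R\le\liminf\limits_{t\to-\infty}\max\limits_{W(t,L)}R$.

{\rm b)} $R$ is bounded away from $0$ and $\infty$, $G(x/C)\le F(x)\le G(Cx)$ for small $x$, and $F$ is tame with slope $p$.

{\rm c)} Suppose that $t_j\to-\infty$ and that $\min_{W(t_j,L)}R\to\sup R$ for every $L$. Then $F$ and $G$ are of the same type.
\end{lem}

\begin{proof}
a) Let $L$ be large and $t$ sufficiently negative. Put
$$w_1=G(e^{t-L}),\qquad w_2=G(e^{t-C_0-2}),\qquad w_0=G(e^t).$$
Tameness and the monotonicity of $p$ give
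$$
\frac{w_1}{w_2}\le e^{-(L-3C_0-3)p(t)},\qquad \frac{G(y/2)}{G(y)}\ge e^{-C_1p(t)}\quad\mbox{for all }y\ge e^{t-C_0-1},
$$
where $C_1$ does not depend on $L$. Fix $L$ so large that $w_1/w_2<\frac{\delta}{2n}e^{-mC_1p(t)}$.

Let $\lambda=\max_{[w_1,1]}R>0$ be attained at $w$, and suppose that $R\le(1-\delta)\lambda$ on $[w_1,w_0]$. Then $w>w_0$, so in (\ref{key}) we have $x\ge e^{t-C_0-1}>2Q_G(w_2)$. Therefore
$$
\frac{A(w_2)}{A(0+)}\ge\frac{G(x/2c)}{G(x/c)},\qquad \frac{B(w_2)}{B(0+)}\ge\frac{G(x/2)^m}{G(x)^m},
$$
and both ratios are at least $e^{-mC_1p(t)}$. Put $j=\lambda J_G(w_1)$. Then $J\le j$ on $(0,w_1]$, $J\le-\delta j$ on $[w_1,w_0]$, and $J\le0$ on $[w_0,1]$. As $w_1/w_2\le\delta/4$, formula (\ref{Ik}) gives
$$I_k\le jw_1^k\ \mbox{ on }(0,1],\qquad I_k\le-\frac{\delta}{2n}\,jw_2^k\ \mbox{ on }[w_2,1].$$
By (\ref{layer}), the first integral in (\ref{key}) is at most $jw_1^mA(0+)-\frac{\delta}{2n}jw_2^mA(w_2)<0$. The second is negative in the same way. This contradicts $J(w)=0$. Hence $\max_{W(t,L)}R>(1-\delta)\max_{[w_1,1]}R$, and we let $t\to-\infty$.

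b) By (\ref{JQ}), (\ref{tame}) and the monotonicity of $J_F$, we have $\max_{W(t,L)}R\le C_LR(w)$ for $w\in[G(e^t),G(e^{t+1})]$. So a) yields
$$0<\sup R\le C\liminf_{w\to0}R(w).$$
In particular $F(0)=0$. The lower limit is finite, since otherwise Lemma \ref{maxp} with $F,G$ interchanged would give $1/R\equiv0$. Thus $R$ is bounded away from $0$ and $\infty$. By (\ref{JQ}) and (\ref{tame}) the same is true of $Q_F/Q_G$ near zero, and the other claims follow.

c) By b), there is a constant $C$ such that $[F(e^{t_j-C-L}),F(e^{t_j-C})]$ lies in $W(t_j,L+2C)$. Applying a) with $F,G$ interchanged, we get $\sup(1/R)\le1/\sup R$. So $R$ is constant, and $Q_F$ is a multiple of $Q_G$.
\end{proof}

\section{Existence and uniqueness for $c>c_*$}

For $q>0$ put
$$\kappa(q)=\langle y^{mq},y^q\rangle=c^{-q}\,\frac{\Gamma(q+1)\Gamma(mq+1)}{\Gamma(nq+1)}.$$
The function
$$\Lambda(x)=x(\ln\Gamma)''(x+1)=\int_0^\infty\frac{s/x}{e^{s/x}-1}\,e^{-s}ds$$
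is strictly increasing. Hence $q(\ln\kappa)''(q)=\Lambda(q)+m\Lambda(mq)-n\Lambda(nq)<0$, and $\ln\kappa$ is strictly concave. Moreover $\kappa(0)=1$, $\kappa'(0)=\ln(1/c)>0$, and by Stirling's formula
\begin{equation}\label{stir}
\kappa(q)\sim(c_*/c)^q\sqrt{2\pi mq/n},\qquad q\to\infty .
\end{equation}
So for $c_*<c<1$ the equation $\kappa(\alpha)=1$ has exactly one positive root $\alpha$, while for $c\le c_*$ we have $\kappa(q)>1$ for all $q>0$.

\begin{theorem}\label{sup}
For $c_*<c<1$ the solutions form exactly one type. It contains a df $G$ with $G(x)\sim x^\alpha$ as $x\to0$.
\end{theorem}

\begin{proof}
Let $\Psi(x)=(1+x^{-\delta})^{-\alpha/\delta}$, where $0<\delta\le1/2$. We claim that $T\Psi\ge\Psi$ if $\delta$ is small. The function $u(t)=\ln\Psi(e^t)$ satisfies
$$0<u'<\alpha,\qquad u''=-\delta u'(\alpha-u')/\alpha,\qquad |(\ln|u''|)'|\le\delta .$$
Fix $x>0$ and put $q=u'(\ln x)$, $f(y)=\Psi(xy)/\Psi(x)$, $f_0(y)=y^q$. By Taylor's formula,
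$$0\le\ln f_0(y)-\ln f(y)\le C\delta q(\alpha-q)e^{|\ln y|/2}\ln^2y .$$
Hence $0\le f_0^k-f^k\le C\delta q(\alpha-q)y^{-2/3}$ for $0<y\le1/c$ and $k=1,m$, with $C$ independent of $x$ and $\delta$. Now
$$
\kappa(q)-\langle f^m,f\rangle=\int_0^{1/c}(f_0^m-f^m)(1-cz)\,df_0(z)+\int_0^1(f_0-f)\Big(\frac{1-y}c\Big)df^m(y).
$$
Both measures have uniformly bounded mass, and uniformly bounded density on the right half of the interval of integration. So the right side is at most $C\delta q(\alpha-q)$. By concavity, $\kappa(q)-1\ge\ln\kappa(q)\ge q(\alpha-q)/C$. Thus $\langle f^m,f\rangle\ge1$ for small $\delta$, as claimed.

The df's $T^j\Psi$ therefore increase and converge weakly to a fixed point $G$ of $T$. As $\kappa(\alpha)=1$, the bound $\Psi(x)\le x^\alpha$ is preserved by $T$. So $\Psi(x)\le G(x)\le x^\alpha$. Hence $G(x)\sim x^\alpha$, and $G$ is tame with slope $\alpha$.

Let $F$ be any solution. By Lemmas \ref{maxp} and \ref{local}, $\lambda=\sup R$ is finite and $R(w_j)\to\lambda$ for some $w_j\to0$. With this $\lambda$ we have $J\le0$ and $I_k\le0$, and $I_1(v)\le\frac mn\int_0^wJ\,ds$ for $v\ge w$. In (\ref{key}), $B(w)\ge G((1-c)x/2)^m\ge w^m/C$ for small $w$. So (\ref{key}) and (\ref{layer}) give
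$$\frac1w\int_0^w|J(s)|\,ds\le C|J(w)| .$$
Thus the functions $y\mapsto J(w_jy)/J_G(w_j)$ tend to zero in $L^1(0,1)$. They are uniformly Lipschitz on each interval $[\varepsilon,1]$, because $vJ'(v)=n(D(v)-J(v))=O(J_G(w_j))$ for $v\le w_j$. So they tend to zero uniformly there. Consequently $R\to\lambda$ uniformly on $[\varepsilon w_j,w_j]$, and Lemma \ref{local}\,c) applies with $t_j=\ln Q_G(w_j)-1$.
\end{proof}

For $c=1/n$ we have $\alpha=1$, and this special case is the characterization of \cite{YC}, \cite{CY} with no condition on $F$.

\section{Small deviations and all solutions for $c<c_*$}

For any df $F$ on $[0,\infty)$ put
$$\psi_F(s)=\min_{x\ge0}\,(sx-\ln F(x)),\quad s>0,\qquad h_F(t)=\psi_F(e^t).$$
The function $\psi_F$ is concave and non-decreasing, $\psi_F(0+)=0$, and $\psi_F>0$ if $F(0)<1$. Every minimizing $x$ is a supergradient of $\psi_F$, and limits of minimizers are minimizers. Hence both one-sided derivatives $\psi_F'(s\pm)$ are minimizers.

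Put $a=\ln(n/m)$ and $b=-\ln(nc)$, so that $r=b/a$. Let the rv $\xi$ equal $a$ with probability $m/n$ and $-b$ with probability $1/n$, and write $\Pi h(t)=Eh(t+\xi)$. The next lemma holds for every $c$.

\begin{lem}\label{leg}
Let $N(t)=\min\{1+nh_F(t),\ 2+2n(h_F(t)-h_F(t-\ln2))\}$. Then
$$0\le\Pi h_F(t)-h_{TF}(t)\le\ln N(t+a)+\ln N(t-b).$$
\end{lem}

\begin{proof}
The first inequality follows by minimizing over $y,z\ge0$ in view of
\begin{equation}\label{rect}
TF(y+cz)^n\ge F(y)^mF(z).
\end{equation}
For the second let $s=e^t$. The function $e^{-y}F(y/s)$ is bounded by each of $e^{-\psi_F(s)}$, $e^{-y}$ and $e^{-y/2-\psi_F(s/2)}$. Combining the first bound with either of the others, we get for $k\le n$
$$Ee^{-ksM_k}=k\int_0^\infty\big(e^{-y}F(y/s)\big)^kdy\le e^{-kh_F(t)}N(t).$$
It remains to insert this into $TF(x)^ne^{-nsx}\le Ee^{-nsM_m}\,Ee^{-ncsX_n}$.
\end{proof}

Now let $c<c_*$, that is, $E\xi<0$. The function $\rho(\theta)=Ee^{\theta\xi}$ is strictly convex, with $\rho(0)=1$, $\rho'(0)<0$ and $\rho(1)=1+c$. So the equation $\rho(\gamma)=1$, which reads
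$$m^{1-\gamma}+c^\gamma=n^{1-\gamma},$$
has exactly one non-zero root. It lies in $(0,1)$, and $\rho(\gamma/2)<1$. Put $\beta=\gamma/(1-\gamma)$.

Denote by $\cal K$ the cone of concave functions $\psi(s)=s^\gamma g(\ln s)$, $s>0$, where $g$ is positive and has both periods $a$ and $b$. For $\psi\in\cal K$ put
$$\varphi(x)=\max_{s>0}\,(\psi(s)-sx),\qquad x>0 .$$
This function is convex and strictly decreasing, and it determines $\psi$. The product $x^\beta\varphi(x)$ is a positive periodic function of $\ln x$ with period $(1-\gamma)a$. A maximizing $s$ satisfies $sx\le\psi(s)$, so $s^\gamma\le Cx^{-\beta}$.

\begin{theorem}\label{sub}
Let $0<c<c_*$. The condition
\begin{equation}\label{two}
-\varphi(x)\le\ln F(x)\le-\varphi(x)+Cx^{-\beta/2}\quad\mbox{for some $C$ and all }x>0
\end{equation}
defines a bijection between the solutions $F$ and the functions $\psi\in\cal K$. If $r$ is irrational, the solutions form exactly one type, and $-\ln F(x)\sim{\rm const}\cdot x^{-\beta}$ as $x\to0$. If $r$ is rational, the cone $\cal K$ is infinite-dimensional and there is a continuum of types.
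\end{theorem}

We shall use the following special case of Deny's theorem \cite{De}, see also \cite{LR}.

\medskip\noindent{\bf Proposition.} {\it Every continuous non-negative function $h$ on the line with $\Pi h=h$ has the form $g_0(t)+e^{\gamma t}g(t)$, where $g_0$ and $g$ are non-negative and have periods $a$ and $b$.}

\begin{proof}[Proof of Theorem \ref{sub}]
\emph{Each $\psi\in\cal K$ gives a solution.} The df $F_0=e^{-\varphi}$ has $\psi_{F_0}=\psi$. The function $h_0(t)=\psi(e^t)$ satisfies $\Pi h_0=h_0$, that is,
$$n\psi(s)=m\psi(ns/m)+\psi(ncs).$$
Given $x>0$, take $s$ maximizing $\psi(s)-sx$. Then $x$ is a supergradient of $\psi$ at $s$. By the last identity $x=y+cz$, where $y$ and $z$ are supergradients at $ns/m$ and $ncs$. It follows that $m\varphi(y)+\varphi(z)=n\varphi(x)$, and (\ref{rect}) gives $TF_0\ge F_0$.

So the df's $F_j=T^jF_0$ increase and converge weakly to a fixed point $F\ge F_0$. Put $h_j=h_{F_j}\le h_0$. Lemma \ref{leg} and the inequality $\ln(1+z)\le\sqrt z$ give
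$$h_0-h_{j+1}\le\Pi(h_0-h_j)+Ce^{\gamma t/2}.$$
Since $\rho(\gamma/2)<1$, we get $h_0-h_j\le Ce^{\gamma t/2}$ uniformly in $j$. Hence $\ln F_j(x)\le sx-\psi(s)+Cs^{\gamma/2}$ for all $s$. Taking the maximizing $s$ we obtain (\ref{two}).

\emph{Each solution gives some $\psi\in\cal K$.} Let $F$ be a solution and $h=h_F$, so that $h\le\Pi h$. The function $h(t)-h(a)e^{\gamma t}$ satisfies the same inequality, vanishes at $-\infty$, and is non-positive on $[0,a]$. If it had a positive maximum on $(-\infty,0]$, the inequality would fail at the largest maximum point. So $h(t)\le Ce^{\gamma t}$ for $t\le0$. For $t\ge0$ we have $h(t)\le Ce^t$ by concavity of $\psi_F$. Lemma \ref{leg} now gives $0\le\Pi h-h\le Ce^{\gamma t/2}$ on the whole line. Therefore $\Pi^jh$ increases to a function $h^*$ with
$$h\le h^*\le h+Ce^{\gamma t/2},\qquad\Pi h^*=h^* .$$
The function $\psi(s)=h^*(\ln s)$ is positive and concave, and $h^*(-\infty)=0$. By the Proposition, $\psi\in\cal K$. The upper bound in (\ref{two}) follows as before.

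For the lower bound fix $x>0$. Consider the $2^j$ paths of length $j$ of the random walk with step $\xi$, with probabilities $\pi_i$ and endpoints $S_i$. Iterating (\ref{rect}), we get for any $x_i\ge0$
\begin{equation}\label{iter}
\ln F\Big(\sum_i\pi_ie^{S_i}x_i\Big)\ge\sum_i\pi_i\ln F(x_i).
\end{equation}
The functions $\psi_j(s)=\sum_i\pi_i\psi_F(se^{S_i})$ increase to $\psi$. For large $j$ the function $\psi_j(s)-sx$ has a positive maximum at some $s>0$, and $s$ is bounded in $j$. There $\psi_j'(s+)\le x\le\psi_j'(s-)$.

Start with $x_i=\psi_F'(se^{S_i}+)$ and replace these values by $\psi_F'(se^{S_i}-)$ one at a time. The sum $x'=\sum\pi_ie^{S_i}x_i$ moves from $\psi_j'(s+)$ to $\psi_j'(s-)$. One replacement changes $sx'$ by at most
$$\pi_i\psi_F(se^{S_i})\le Cs^\gamma\pi_ie^{\gamma S_i}\le C\theta^j,\qquad\theta=\max\Big(\frac mne^{\gamma a},\frac1ne^{-\gamma b}\Big)<1 .$$
So we can stop when $0\le s(x-x')\le C\theta^j$. All the $x_i$ are minimizers, and (\ref{iter}) gives
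$$\ln F(x)\ge\ln F(x')\ge sx'-\psi_j(s)\ge-\varphi(x)-C\theta^j .$$
Letting $j\to\infty$ we get (\ref{two}).

\emph{The correspondence is one-to-one.} By periodicity, a df $F$ satisfies (\ref{two}) with at most one $\varphi$. Let solutions $F,G$ satisfy it with the same $\varphi$, and let $\lambda>1$. The function $x^\beta(\varphi(x)-\varphi(\lambda x))$ is positive, continuous and periodic in $\ln x$. Hence $G(x)\le F(\lambda x)$ for small $x$. So $\limsup_{w\to0}R\le1$, and $J_F\le J_G$ by Lemma \ref{maxp}. By symmetry $F=G$.

Finally, passing to $F(\lambda x)$ corresponds to passing to $\psi(s/\lambda)$. If $r=b/a$ is irrational, then $g$ is constant and we get one type. If $r$ is rational, then $a$ and $b$ are integer multiples of some $d>0$. Every $d$-periodic $g$ close enough to $1$ in $C^2$ then gives a concave $\psi$.
\end{proof}

\section{Small deviations and uniqueness for $c=c_*$}

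In this section $c=c_*$, so that $b=ma$ and $E\xi=0$.

\begin{theorem}\label{crit}
For $c=c_*$ the solutions form exactly one type, and
$$-\ln F(x)\sim\frac{\ln^2(1/x)\,\ln\ln(1/x)}{2mn\ln^2(n/m)},\qquad x\to0 .$$
\end{theorem}

We first prove three lemmas about an arbitrary solution $F$, writing $u=u_F$. For every $t$ the function $f(y)=F(e^ty)/F(e^t)$ satisfies $\langle f^m,f\rangle=1$.

\begin{lem}\label{coarse}
There are a constant $C_0$ and a non-increasing function $p\ge0$, with $p(-\infty)=\infty$ and $|p'|\le C\ln(2+p)$, such that for each $L$ and all sufficiently negative $t_0$
\begin{equation}\label{co}
|u(t+\sigma)-u(t)-\sigma p(t_0)|\le C_0p(t_0)\quad\mbox{if }|t-t_0|\le p(t_0)^{2/3},\ |\sigma|\le L .
\end{equation}
In particular, $F$ is tame with slope $p$.
\end{lem}

\begin{proof}
Let $h=h_F$ and $k(s)=E(\xi-s)_+-(-s)_+$. This is a tent function on $[-ma,a]$, and $k''$ is the law of $\xi$ minus the unit mass at zero. Put
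$$\bar h(t)=\int h(t+s)k(s)\,ds\Big/\int k,\qquad P=\bar h' .$$
Then $\bar h(t-a)\le h(t)\le\bar h(t+ma)$, and $P'=(\Pi h-h)/\int k\ge0$. Also $P\ge0$ and $P\not\equiv0$. Since $e^{-t}h'(t)$ is non-increasing, $h'\le CP(t)$ a.e. on $[t,t+a]$. By monotonicity of $P$ the same bound holds on $(-\infty,t+a]$. Lemma \ref{leg} now gives $P'\le C\ln(2+P)$.

Put $p(t)=P(-t)$ and $p_0=p(t_0)$. Whether $P$ is bounded or not, $P(\tau)\sim p_0$ as $t_0\to-\infty$, uniformly for $|\tau+t_0|=O(p_0^{2/3})$. For such $\tau$ and $s=e^\tau$, a minimizer $x$ in the definition of $\psi_F(s)$ satisfies
$$\ln F(x)\ge-h(\tau),\qquad sx\le2(\psi_F(s)-\psi_F(s/2))\le C_1p_0 .$$
Together with $u(t)\le e^{t+\tau}-h(\tau)$ this gives, for $|t-t_0|=O(p_0^{2/3})$,
$$-h(\ln(C_1p_0)-t)\le u(t)\le p_0-h(\ln p_0-t).$$
So $|u(t)+\bar h(\ln p_0-t)|\le Cp_0$ for sufficiently negative $t_0$, with $C$ independent of $L$. This proves (\ref{co}).

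Suppose that $P(\infty)=q<\infty$. Then $u(t)=qt+o(|t|)$ as $t\to-\infty$. Take $0<\varepsilon<q$ and a point $t\le0$ where $u(t)-qt+\varepsilon|t-t_0|$ is within $\varepsilon$ of its infimum over $(-\infty,0]$. If $t_0$ is sufficiently negative, then $t\le\ln c$. Therefore
$$F(e^ty)/F(e^t)\ge e^{-\varepsilon}\min(y^{q+\varepsilon},y^{q-\varepsilon}),\qquad 0\le y\le1/c .$$
Inserting this into $\langle f^m,f\rangle=1$ and letting $\varepsilon\to0$, we get $\kappa(q)\le1$, which is false.
\end{proof}

Let $\zeta$ have the beta density proportional to $z^{q-1}(1-z)^{mq}$, and put
$$Y=\ln(1-\zeta),\quad Z=\ln(\zeta/c),\quad j_1=-a,\quad j_2=ma,\quad H=1+\ln(1/c).$$
As $q\to\infty$, the rv $\sqrt q\,(\zeta-1/n)$ has a non-degenerate normal limit. On compact subsets of $(0,1)$ the density of $\zeta$ is at most $C\sqrt q\exp(-q(z-1/n)^2/C)$. The value $\zeta=1/n$ corresponds to $(Y,Z)=(j_1,j_2)$. For $0<d\le1$ let ${\cal A}_d$ be the event $\{|Y-j_1|\le d,\ |Z-j_2|\le d\}$; its complement has exponentially small probability.

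\begin{lem}\label{lapl}
Let $g_1,g_2\in C^1[-H,H]$ and $|g_i'|\le q/(4nH)$. Put
$$\Phi=e^{mg_1(Y)+g_2(Z)}(1+g_2'(Z)/q)$$
if $Y,Z\ge-H$, and $\Phi=0$ otherwise.

{\rm a)} If $u(t+\tau)-u(t)\ge q\tau+g_i(\tau)$ for $|\tau-j_i|\le d$, $i=1,2$, then $\kappa(q)E[\Phi;{\cal A}_d]\le1$.

{\rm b)} If $u(t+\tau)-u(t)\le q\tau+g_i(\tau)$ for $|\tau|\le H$, $i=1,2$, then $\kappa(q)E\Phi\ge1-o(1)$ as $q\to\infty$, uniformly in $t,g_1,g_2$.
\end{lem}

\begin{proof}
Put $f_i(y)=y^qe^{g_i(\ln y)}$ on the stated interval of $\ln y$. For $z=e^Z$, the measure $f_1(1-cz)^mdf_2(z)$ is $\kappa(q)\Phi$ times the law of $z$, wherever both functions are so defined.

In a), extend $f_i$ by zero to the left and as a constant to the right. Then $f_i\le f$, so $1\ge\langle f_1^m,f_2\rangle\ge\kappa(q)E[\Phi;{\cal A}_d]$.

In b), extend $f_i$ as a constant to the left. Then $f_i\ge f$ on $[0,1/c]$, so
$$1\le\langle f_1^m,f_2\rangle\le\kappa(q)E\Phi+f_1(1)^mf_2(e^{-H})+f_1(e^{-H})^mf_2(1/c).$$
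Put $g=mg_1(0)+g_2(0)$. Each of the last two terms is at most $e^{g-3q/4}$, while the first is at least $\frac14e^{g-q/4}$ for large $q$.
\end{proof}

The next lemma excludes periodic oscillations.

\begin{lem}\label{fine}
As $t\to-\infty$, $u(t+\sigma)-u(t)=(\sigma+o(1))p(t)$ locally uniformly in $\sigma$.
\end{lem}

\begin{proof}
Since $u$ is monotone and $p(t+\sigma)\sim p(t)$, it suffices to prove the upper estimate for each fixed real $\sigma$. Suppose that for some $\sigma_0$ and $\delta>0$, along a sequence $t_0\to-\infty$,
$$u(t_0+\sigma_0)-u(t_0)\ge(\sigma_0+3\delta)p,\qquad p=p(t_0).$$
Take a smooth $\omega\ge0$ with bounded $\omega',\omega''$, such that $\omega(\pm\infty)=\infty$ and $\omega''<0$ outside $(-\delta,0)$. For instance, smooth the function $\ln(2+|\sigma+\delta/2|)$ near $-\delta/2$.

We fix constants in the following order. First, $\eta>0$ is small in terms of $n$ and $\omega$, and $\eta\omega(\sigma_0)\le\delta$. Next, $L>|\sigma_0|$ is such that $\eta\omega>C_0$ outside $[-L,L]$. Next, $d\in(0,1]$ and $\nu>0$ are such that $\omega''\le-2\nu$ within distance $2d$ of $[-L,L]\setminus(-\delta,0)$. Last, $\varepsilon>0$ is small. Consider
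$$\Theta(t,\sigma)=u(t+\sigma)-u(t)-p\sigma-\eta p\,\omega(\sigma)-\varepsilon(t-t_0)^2$$
for $|t-t_0|\le p^{2/3}$, $|\sigma|\le L+2H$. Take a point $(t,\sigma)$ where $\Theta$ is within $\varepsilon$ of its supremum. As $\Theta(t_0,\sigma_0)\ge2\delta p$, we have $\Theta(t,\sigma)>\delta p$. By (\ref{co}), $|\sigma|\le L$ and $|t-t_0|\le(C_0p/\varepsilon)^{1/2}$. By monotonicity of $u$, $\sigma\notin[-\delta,0]$. Put
\begin{gather*}
q_1=p(1+\eta\omega'(\sigma)),\qquad q_2=q_1-2\varepsilon(t-t_0),\\
\Omega(y)=\omega(\sigma+y)-\omega(\sigma)-\omega'(\sigma)y,\\
v_1(\tau)=u(t+\sigma+\tau)-u(t+\sigma)-q_1\tau,\qquad v_2(\tau)=u(t+\tau)-u(t)-q_2\tau .
\end{gather*}
Then $p/2\le q_1\le2p$ and $q_2\sim q_1$. For $|\tau|,|\tau'|\le H$, the inequality $\Theta(t+\tau',\sigma+\tau-\tau')\le\Theta(t,\sigma)+\varepsilon$ gives
\begin{equation}\label{doub}
v_1(\tau)-v_2(\tau')\le\eta p\,\Omega(\tau-\tau')+\varepsilon(H^2+1).
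\end{equation}

Let $\mu_i$ be the infimum of $v_2$ on $[j_i-d,j_i+d]$, and choose $\tau_i$ in this interval with $v_2(\tau_i)\le\mu_i+\varepsilon$. Lemma \ref{lapl}\,a) at the point $t$, with $q=q_2$ and $g_i\equiv\mu_i$, gives
\begin{equation}\label{low}
\kappa(q_2)e^{m\mu_1+\mu_2}\le1+o(1).
\end{equation}
By (\ref{doub}) and the smallness of $\eta$, Lemma \ref{lapl}\,b) applies at the point $t+\sigma$ with $q=q_1$ and
$$g_i(\tau)=\mu_i+\varepsilon(H^2+2)+\eta p\,\Omega(\tau-\tau_i).$$
Write the corresponding $\Phi$ as $e^{m\mu_1+\mu_2+n\varepsilon(H^2+2)}\Phi_0$. For $|\tau-j_i|\le d$ we have $\Omega(\tau-\tau_i)\le-\nu(\tau-\tau_i)^2$. For all $\tau$ we have $\Omega(\tau-\tau_i)\le2\sup|\omega''|\,(\tau-j_i)^2$.

The latter bound gives $\Phi_0\le2\exp(C\eta p(\zeta-1/n)^2)$, with $C$ depending only on $n$ and $\omega$. For small $\eta$, the bound on the density of $\zeta$ shows that the complement of ${\cal A}_d$ contributes $o(1)$ to $E\Phi_0$. On ${\cal A}_d$ we have
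$$\Phi_0\le e^{-\eta\nu p(Z-\tau_2)^2}(1+C|Z-\tau_2|)\le e^{-\eta\nu q_1(Z-\tau_2)^2/2}+o(1).$$
Since $\sqrt{q_1}(Z-j_2)$ has a non-degenerate normal limit, $E\Phi_0\le\theta+o(1)$, where $\theta<1$ depends neither on $\tau_2$ nor on $\varepsilon$. By (\ref{stir}), $\kappa(q_1)\sim\kappa(q_2)$. So Lemma \ref{lapl}\,b) and (\ref{low}) yield $1\le\theta e^{n\varepsilon(H^2+2)}$, which is false for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}]
\emph{Existence.} For $c_*<c'\le1/2$ take the solution $F$ of Theorem \ref{sup} with coefficient $c'$, scaled so that $Q_F(w)=1$, where $w^m=3/4$. Taking expectations in (\ref{main}) gives $\int_0^\infty(1-F)(F^m-c')\,dx=0$, whence $\int_1^\infty(1-F)\,dx\le2$. So these df's are tight. Any weak limit point as $c'\to c_*$ satisfies (\ref{main}) with $c=c_*$ and has $F(0)\le w<1$.

\emph{Uniqueness.} Let $F,G$ be solutions, with functions $p_F,p_G$ from Lemma \ref{coarse}. By Lemma \ref{local}\,b), $u_F-u_G=O(p_G)$ and $F$ is tame with slope $p_G$. Lemma \ref{fine} then gives $|\sigma|\limsup|p_F/p_G-1|\le C$ for all $\sigma$, so $p_F\sim p_G$. For $w=\exp(u_G(t)+\sigma p_G(t))$ with bounded $\sigma$, the same lemma gives
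$$\ln Q_G(w)=t+\sigma+o(1),\qquad\ln Q_F(w)=t+\sigma+\frac{u_G(t)-u_F(t)}{p_G(t)}+o(1).$$
Since $p_G\to\infty$, both quantile functions vary slowly at zero, and so $R\sim Q_F/Q_G$. Hence for each $L$ the oscillation of $\ln R$ on $W(t,L)$ tends to zero. By Lemma \ref{maxp}, $R(w_j)\to\sup R$ for some $w_j\to0$. Lemma \ref{local}\,c) applies with $t_j=\ln Q_G(w_j)$.

\emph{Asymptotics.} Put $K_0=1/(mna^2)$ and $p=p(t_0)$. We claim that as $t_0\to-\infty$
\begin{equation}\label{incr}
p(t_0-\Delta)-p=K_0\Delta\ln p+o(p)\quad\mbox{uniformly for }0\le\Delta\le p/\ln p .
\end{equation}
In this range $p(t_0-\Delta)=O(p)$ by Lemma \ref{coarse}. Suppose that along a sequence the left side exceeds $K_0\Delta\ln p+3\theta p$, where $0<\theta<\min(1,K_0)$. Put $K=(K_0+\theta)\ln p$ and
$$U(t)=u(t)+K(t-t_0)^2/2-(1+\theta)pt,\qquad t_0-\Delta-2H\le t\le t_0+2H .$$
By Lemma \ref{fine}, up to $o(p)$ the function $U$ is linear within any bounded distance of either end. Its slope is at least $\theta p$ at the left end and equals $-\theta p$ at the right end. So a point $t$ where $U$ is within $1$ of its supremum lies at distance at least $H$ from the ends. Lemma \ref{lapl}\,b) applies there with $g_i(\tau)=1-K\tau^2/2$ and $q=(1+\theta)p+K(t_0-t)$, which is of order $p$. As $mj_1^2+j_2^2=1/K_0$, formula (\ref{stir}) gives
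$$\ln(\kappa(q)E\Phi)=\frac12\ln p-\frac K{2K_0}+o(\ln p)\to-\infty,$$
a contradiction. If instead the left side of (\ref{incr}) is below $K_0\Delta\ln p-3\theta p$, replace $\theta$ by $-\theta$ in $K$, $U$ and $q$. Take a point where $U$ is within $1$ of its infimum, and put $g_i(\tau)=-1-K\tau^2/2$. Then $\ln(\kappa(q)E[\Phi;{\cal A}_1])\to+\infty$, contrary to Lemma \ref{lapl}\,a). This proves (\ref{incr}).

For $l(t)=p(t)/\ln p(t)$, relation (\ref{incr}) says that $l(t-\Delta)-l(t)=K_0\Delta+o(l(t))$ when $0\le\Delta\le l(t)$. Summing along $t_{i+1}=t_i-l(t_i)$, we get $l(t)\sim K_0|t|$. Hence $p(t)\sim K_0|t|\ln|t|$. By Lemma \ref{fine}, $-u(t)\sim\frac12K_0t^2\ln|t|$.
\end{proof}

\section{Conditions of consistency}

Let $F_N$ be the empirical df of $N$ independent observations with df $F$, where $F(0)<1$. The $V$-empirical df's of the two sides of (\ref{main}) are $F_N^n$ and $(TF_N)^n$. So the Kolmogorov-type statistic of \cite{Vol}, taken with a coefficient $c\in(0,1)$, is
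$$D_N=\sup_{t\ge0}|F_N(t)^n-TF_N(t)^n| .$$

\begin{cor}
The sequence $\sqrt N D_N$ is bounded in probability if $F$ is a solution, and tends to infinity a.s. otherwise. It therefore separates a single scale family from all other df's if and only if $r\le n-1$ or $r$ is irrational.
\end{cor}

\begin{proof}
The statistic $D_N$ differs from $\sup|F^n-(TF)^n|$ by at most $2n\sup|F_N-F|$. The last quantity tends to zero a.s. and is of order $N^{-1/2}$ in probability. It remains to apply Theorems \ref{sup}--\ref{crit}.
\end{proof}

Table 1 summarizes the results for $n=3$, where $c=\frac13(\frac23)^r$.

\begin{table}[!ht]\centering
\caption{Solutions of $\max(X_1,X_2,X_3)\stackrel{d}{=}\max(X_1,X_2)+cX_3$.}
\medskip
\begin{tabular}{|c|c|c|}
\hline
Coefficient & Types & $-\ln F(x)$ as $x\to0$\\
\hline
$c\ge1$ & none & \\
$4/27<c<1$ & one & $\alpha\ln(1/x)$\\
$c=4/27$ & one & $\ln^2(1/x)\ln\ln(1/x)/(12\ln^2\frac32)$\\
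$c<4/27$, $r$ irrational & one & ${\rm const}\cdot x^{-\beta}$\\
$c<4/27$, $r$ rational & continuum & $x^{-\beta}\cdot$(periodic function of $\ln x$)\\
\hline
\end{tabular}
\end{table}

\end{document}
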